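# Minimal Surfaces as Stationary Points of Variational Inference with Fixed-Variance Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference over equally weighted Gaussian mixtures with covariance $\epsilon^2 I$ moves the means along the gradient of a mollified relative entropy. Existing guarantees show that this gradient becomes small, but do not describe the configurations at which it vanishes. We relate these configurations to the minimal submanifolds of the target, that is, the critical points of area weighted by the target density. Our main result is that every closed nondegenerate minimal submanifold of dimension $m$ is traced, to within $O(\epsilon^2)$, by an exact fixed point of the $n$-particle algorithm. This holds for every polynomially large $n\ge\epsilon^{-m-\theta}$, with $\theta>0$ arbitrary. The objective at this point is determined to order $\epsilon^2$ by the weighted area, and its Morse index is exactly $n(d-m)$ minus the Morse index of the submanifold. Conversely, every limit of stationary points carried by an $m$-dimensional submanifold satisfies a moment inequality, and equality forces minimality. For the standard Gaussian target, the submanifolds in question are the self-shrinkers of mean curvature flow.

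## 1. Introduction

Bayesian computation requires tractable approximations of a target density $\mu^\star=e^{-V}$ on $\mathbb R^d$. Variational inference (VI) obtains one by minimizing $\mathrm{KL}(\cdot|\mu^\star)$ over a parametric family (Blei et al., 2017). For single Gaussians and strongly log-concave targets, this problem is convex in the Bures–Wasserstein geometry and has a single stationary point (Lambert et al., 2022).

Mixtures behave differently. Huix, Korba, Durmus and Moulines (2024) study mixtures of $n$ Gaussians with equal weights and covariance $\epsilon^2I$, and view the means as particles minimizing a *mollified relative entropy*. They bound the error of the global minimizer, and prove a descent lemma that drives the gradient to zero. They also point out a difference with Langevin dynamics. There, the squared gradient norm is the Fisher divergence, which vanishes only at the target. For the mollified objective, a zero gradient only gives an equation on the support of the particles.

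This suggests a question which, to our knowledge, has not been considered: *what shapes can the particles form at a fixed point of the algorithm?* One might expect only collapsed clusters and clouds that fill the target. We show that the particles can also balance on curves and surfaces, and that the relevant ones solve a classical equation of differential geometry.

**Contributions.** On a submanifold $\Sigma$, we identify the small-variance limit of the squared gradient as a Fisher divergence plus a Willmore energy. We show that minimal submanifolds are extremal among all limits of stationary points of a given dimension. Our main theorem then constructs exact stationary mixtures near every nondegenerate minimal submanifold, and computes their value and Morse index. The exponent $m$ in the required number of particles is optimal for the approximation we obtain.

Section 2 introduces the objective and its small-variance limit. Section 3 studies limits of stationary points, and Section 4 proves the existence theorem. Section 5 discusses related work. Technical lemmas are proved in the appendix.

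**Notations.** We write $k_\epsilon$ for the density of $\mathcal N(0,\epsilon^2I)$, and set $q_\mu=k_\epsilon\star\mu$ and $V_\epsilon=k_\epsilon\star V$. All mixing measures $\mu$ are compactly supported probability measures. For $x=(x_1,\dots,x_n)$, let $\nu_x=\frac1n\sum_i\delta_{x_i}$. The Jacobian of $u$ is $Ju$, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. A quantity is $O(\epsilon^\infty)$ if it is $O(\epsilon^j)$ for every $j$. Constants never depend on $\epsilon$, $n$ or the particle positions.

Throughout, $\Sigma\subset\mathbb R^d$ is a smooth, compact, connected, embedded submanifold without boundary, of dimension $1\le m\le d-1$. Its tangent and normal projections are $P$ and $P^\perp$. Its shape operator in the normal direction $\xi$ is $S_\xi$, and its mean curvature vector $H$ is defined by $\langle H,\xi\rangle=\operatorname{tr}S_\xi$. Near $\Sigma$, $\pi$ is the nearest-point projection and $\eta=\frac12\operatorname{dist}(\cdot,\Sigma)^2$. We fix a smooth cutoff $\chi$, supported in a tubular neighborhood and equal to $1$ near $\Sigma$.

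## 2. The mollified relative entropy at singular measures

**Assumption 1.** The potential $V$ is $C^\infty$, has a bounded Hessian, and satisfies $\int e^{-V}=1$.

This assumption holds throughout the paper. The mollified relative entropy and its first variation (up to a constant) are
$$\mathcal F_\epsilon(\mu)=\mathrm{KL}(q_\mu|\mu^\star),\qquad \phi_\mu=k_\epsilon\star(\log q_\mu+V).$$
Directly from these definitions,
$$\mathcal F_\epsilon(\nu)=\mathcal F_\epsilon(\mu)+\int\phi_\mu\,d(\nu-\mu)+\mathrm{KL}(q_\nu|q_\mu).\tag{1}$$

### 2.1 Algorithm

Let $F(x)=\mathcal F_\epsilon(\nu_x)$. The scheme of Huix et al. (2024) is the gradient descent $x_i\leftarrow x_i-\gamma\nabla\phi_{\nu_x}(x_i)$. Its fixed points are the critical points of $F$. The derivatives of the objective can be expressed through posterior covariances.

**Lemma 1.** *Let $(X,U)$ be bounded random vectors in $\mathbb R^d$, and let $\mu_t$ be the law of $X+tU$. Let $Y=X+\epsilon Z$, with $Z$ an independent standard Gaussian, and set*
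$$A=\epsilon^{-2}\operatorname{Cov}(X|Y),\qquad B=\epsilon^{-2}\operatorname{Cov}(U|Y),\qquad G=\epsilon^{-2}\operatorname{Cov}(U,X|Y).$$
*Then $A=I+\epsilon^2\nabla^2\log q_{\mu_0}(Y)$ and $G=J\bar u(Y)$, where $\bar u(z)=\mathbb E[U|Y=z]$. At $t=0$,*
$$\tfrac{d}{dt}\mathcal F_\epsilon(\mu_t)=\mathbb E\langle\nabla\phi_{\mu_0}(X),U\rangle=\mathbb E\big[\langle\nabla V_\epsilon(X),U\rangle-\operatorname{tr}G\big],\tag{2}$$
$$\tfrac{d^2}{dt^2}\mathcal F_\epsilon(\mu_t)=\mathbb E\big[\nabla^2V_\epsilon(X)(U,U)+\operatorname{tr}(G^2)-\operatorname{tr}((I-A)B)\big].\tag{3}$$

The proof is in Appendix A.

### 2.2 The small-variance limit

Define
$$\mathcal A(\Sigma)=\int_\Sigma e^{-V}d\mathcal H^m,\qquad \sigma=\frac{e^{-V}\mathcal H^m|_\Sigma}{\mathcal A(\Sigma)},\qquad c_\epsilon=-\frac{d-m}{2}\log(2\pi e\,\epsilon^2).$$
We call $\Sigma$ *$V$-minimal* if it is a critical point of $\mathcal A$, that is, if
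$$H+P^\perp\nabla V=0\quad\text{on }\Sigma.$$

**Proposition 2.** *Let $\mu=\rho\,\mathcal H^m|_\Sigma$ with $\rho$ smooth and positive, and let $u$ be a smooth vector field. Up to errors $O(\epsilon^2)$,*
$$\mathcal F_\epsilon(\mu)=c_\epsilon+\int(\log\rho+V)\,d\mu,$$
$$\|\nabla\phi_\mu\|_{L^2(\mu)}^2=\int\Big|\nabla^\Sigma\log\frac{d\mu}{d\sigma}\Big|^2d\mu+\int|H+P^\perp\nabla V|^2d\mu,\tag{4}$$
$$\tfrac{d^2}{dt^2}\Big|_{t=0}\mathcal F_\epsilon\big((\mathrm{id}+tu)_\#\mu\big)=\int\Big[\nabla^2V(u,u)+\operatorname{tr}\big((PJuP)^2\big)-|P^\perp JuP|^2\Big]d\mu.\tag{5}$$

The proof, in Appendix A, is an application of Laplace's method. The right side of (4) is a Fisher divergence on $\Sigma$ plus a weighted Willmore energy. It vanishes exactly when $\mu=\sigma$ and $\Sigma$ is $V$-minimal.

Proposition 3 of Huix et al. (2024) states that the Hessian of $\mathcal F_\epsilon$ tends to that of the KL at every measure with a finite second moment. Its proof uses a smooth density, and (5) shows that the statement does not extend to singular measures. For instance, $u=\nabla(\chi\eta)$ vanishes on $\Sigma$, so the left side of (5) is zero, whereas the KL formula gives $d-m$.

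When $\Sigma$ is $V$-minimal, the second variation of $\log\mathcal A$ along a normal field $u$ is
$$Q(u)=\int\big(|\nabla^\perp u|^2-|S_u|^2-\nabla^2V(u,u)\big)\,d\sigma=\langle u,\mathcal Lu\rangle_{L^2(\sigma)}.$$
The *Jacobi operator* $\mathcal L$ is elliptic and self-adjoint. The linearization of $H+P^\perp\nabla V$ along a deformation $v$ is $-\mathcal L(P^\perp v)$. For $\mu=\sigma$ and normal $u$, the right side of (5) equals $-Q(u)$. Thus the entropy tends to *increase* area, and all but finitely many normal modes are unstable.

## 3. Limits of Stationary Points

Our first theorem assumes only weak convergence, and no regularity of the limiting measure on $\Sigma$.

**Theorem 3.** *Suppose that, along a sequence $\epsilon\to0$, we have $\nu_\epsilon\to\mu$ weakly and $\|\nabla\phi_{\nu_\epsilon}\|_{L^2(\nu_\epsilon)}\to0$. If $\mu$ is supported in $\Sigma$, then*
$$\int\langle z,\nabla V(z)\rangle\,d\mu(z)\le m,$$
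*with equality if and only if $\Sigma$ is $V$-minimal and $\mu=\sigma$.*

For the standard Gaussian target, the left side is the second moment of $\mu$. Minimality then characterizes the most dispersed $m$-dimensional limits.

*Proof.* Use Lemma 1 with $X\sim\nu_\epsilon$, and write $q=q_{\nu_\epsilon}$, which also converges weakly to $\mu$. We have $\mathbb E\operatorname{tr}A\le\mathbb E|Z|^2=d$. Along a subsequence, the positive semidefinite matrix measures $A\,q\,dz$ therefore converge vaguely. For $0\le g\in C_c^\infty$ and a unit vector $e$,
$$\int g\,\langle e,Ae\rangle\,q=\int gq+\epsilon^2\int q\,\partial_e^2g-\epsilon^2\int g\,\frac{(\partial_eq)^2}{q}\le\int gq+O(\epsilon^2).$$
The limit thus has the form $M\mu$, with $0\preceq M\preceq I$.

Take $U=v(X)$ with $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Since
$$v(X)=v(Y)+Jv(Y)(X-Y)+O(\epsilon^2|Z|^2),$$
Cauchy–Schwarz gives $\mathbb E\operatorname{tr}G=\mathbb E\operatorname{tr}(Jv(Y)A)+O(\epsilon)$. Passing to the limit in (2) yields
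$$\int\langle\nabla V,v\rangle\,d\mu=\int\operatorname{tr}(M\,Jv)\,d\mu.\tag{6}$$
The choice $v=\nabla(\chi\eta)$ gives $\int\operatorname{tr}(MP^\perp)\,d\mu=0$. Hence $M=PMP\preceq P$. The choice $v(z)=\chi(z)z$ then gives the inequality, with equality if and only if $M=P$ holds $\mu$-almost everywhere.

Suppose that $M=P$. For tangent $v$, (6) says that $\int\operatorname{div}_\sigma v\,d\mu=0$, where $\operatorname{div}_\sigma v=\operatorname{div}_\Sigma v-\langle\nabla V,v\rangle$. Since $\Sigma$ is connected, the weighted Poisson equation shows that every smooth function of $\sigma$-mean zero is such a divergence. Therefore $\mu=\sigma$. For normal $v$, we have $\operatorname{div}_\Sigma v=-\langle H,v\rangle$, so (6) gives $H+P^\perp\nabla V=0$.

Conversely, if $\Sigma$ is $V$-minimal and $\mu=\sigma$, the divergence theorem on $\Sigma$ applied to $e^{-V}z$ gives equality. ∎

## 4. Existence of Stationary Mixtures

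We now show that these extremal limits are attained by exact fixed points of the algorithm.

**Assumption 2.** The submanifold $\Sigma$ is $V$-minimal and nondegenerate, meaning that $\ker\mathcal L=\{0\}$.

Let $\mathcal W$ be the span of the eigenfields of $\mathcal L$ with negative eigenvalues, equipped with the $L^2(\sigma)$ norm. Its dimension $\operatorname{ind}(\Sigma)$ is the Morse index of $\Sigma$. Let $\lambda$ be the smallest positive eigenvalue of $\mathcal L$.

**Theorem 4.** *Suppose Assumption 2 holds, and fix $\theta,\kappa>0$. There are $\epsilon_0,C>0$ such that, for every $\epsilon<\epsilon_0$ and every integer $n$ with $\epsilon^{-m-\theta}\le n\le\epsilon^{-\kappa}$, the function $F$ has a critical point $x\in(\mathbb R^d)^n$ with the following properties.*

1. *The particles trace $\Sigma$:*
$$\max_i\operatorname{dist}(x_i,\Sigma)\le C\epsilon^2,\qquad\|q_{\nu_x}-q_\sigma\|_{L^1}\le C\epsilon.$$
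2. *The objective records the weighted area:*
$$\big|F(x)-c_\epsilon+\log\mathcal A(\Sigma)\big|\le C\epsilon^2.$$
3. *The Hessian $\nabla^2F(x)$ has exactly $n(d-m)-\operatorname{ind}(\Sigma)$ negative eigenvalues, counted with multiplicity.*

The exponent $m$ cannot be lowered. Suppose that $\|q_{\nu_x}-q_\sigma\|_{L^1}\le\frac12$, and choose $r$ with $\mathbb P(|Z|\le r)\ge\frac12$. The union of the balls $B(x_i,r\epsilon)$ then has $q_\sigma$-mass at least $\frac14$. Each ball has $q_\sigma$-mass $O(\epsilon^m)$, so at least $c\epsilon^{-m}$ distinct particles are needed.

The obstacle in the proof is that convolution almost erases tangential displacements at scales below $\epsilon$. This prevents a direct use of the implicit function theorem. We instead maximize over the unstable normal displacements and minimize over all other variables. Identity (1) supplies the coercivity needed for the minimization.

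We use three lemmas, proved in Appendices B and C under Assumption 2. Given an embedding $f:\Sigma\to\mathbb R^d$, points $y\in\Sigma^n$ and a small $w\in\mathcal W$, set
$$\mu_w=(f+w)_\#\sigma,\qquad\nu_{y,w}=(f+w)_\#\nu_y,\qquad K(y,w)=\mathrm{KL}(q_{\nu_{y,w}}|q_{\mu_w}).$$

**Lemma 5** (approximate solution). *For small $\epsilon$ there is an embedding $f=f^\epsilon$, with $f-\mathrm{id}=O(\epsilon^2)$ in every $C^j$ norm, such that*
$$\mathcal F_\epsilon(\mu_0)=c_\epsilon-\log\mathcal A(\Sigma)+O(\epsilon^2).$$
*Whenever $\|w\|\le\epsilon^2$ and $K=K(y,w)\le1$, the measure $\nu=\nu_{y,w}$ satisfies*
$$\mathcal F_\epsilon(\nu)\ge\mathcal F_\epsilon(\mu_0)+c\,(K+\|w\|^2)-O(\epsilon^\infty),\tag{7}$$
$$\|\nabla\phi_\nu\|_{L^2(\nu)}\le C\epsilon^{-5/2}K^{1/8}+C\|w\|+O(\epsilon^\infty).\tag{8}$$
*If $w=0$, then also $\mathcal F_\epsilon(\nu)=\mathcal F_\epsilon(\mu_0)+K+O(\epsilon^\infty)$.*

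From now on, $f$ is the embedding constructed for this lemma.

**Lemma 6** (discretization). *If $n\ge\epsilon^{-m-\theta}$, there is $y^0\in\Sigma^n$ with $K(y^0,0)=O(\epsilon^\infty)$.*

Define the space of unstable displacements
$$\mathcal N_y=\Big\{u\in\prod_iN_{y_i}\Sigma:\ \sum_i\langle u_i,w(y_i)\rangle=0\ \text{ for all }w\in\mathcal W\Big\},\qquad\|u\|^2=\frac1n\sum_i|u_i|^2.$$

**Lemma 7** (concavity). *Let $p_0=2d+20$. The following holds for small $\epsilon$, uniformly in $n$. If $y\in\Sigma^n$, $\max_i|x_i-f(y_i)|\le\epsilon^2$ and $\|q_{\nu_x}-q_{\mu_0}\|_{L^1}\le\epsilon^{p_0}$, then*
$$\nabla^2F(x)(u,u)\le-\tfrac\lambda2\|u\|^2\qquad\text{for all }u\in\mathcal N_y.$$

*Proof of Theorem 4.* Set $p_1=p_0+2+\kappa/2$ and $p=4p_1+12$. Consider the compact set
$$\Omega=\{(y,w)\in\Sigma^n\times\mathcal W:\ K(y,w)+\|w\|^2\le\epsilon^{2p}\}.$$

*Step 1: coordinates.* By Pinsker's inequality, $\nu_y$ is weakly close to $\sigma$, uniformly on $\Omega$. The Gram matrix in $L^2(\nu_y)$ of an orthonormal basis of $\mathcal W$ is therefore close to the identity. It follows that the spaces $\mathcal N_y$ form a smooth vector bundle of rank $n(d-m)-\operatorname{ind}(\Sigma)$ near $\Omega$, complementary to the evaluations of $\mathcal W$. Put
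$$x_i(y,w,u)=f(y_i)+w(y_i)+u_i,\qquad u\in\mathcal N_y,\quad\|u\|\le\epsilon^{p_1}.$$
Since $n\le\epsilon^{-\kappa}$, we have $\max_i|u_i|\le\epsilon^{p_0+2}$. As $f$ is $C^1$-close to the inclusion, the tubular neighborhood theorem shows that $(y,w,u)\mapsto x$ is a local diffeomorphism. We write $F(y,w,u)$ for the objective in these coordinates.

*Step 2: maximization in $u$.* Translating $k_\epsilon$ by $a$ changes it by at most $|a|/\epsilon$ in $L^1$. Together with Pinsker's inequality, this gives
$$\|q_{\nu_x}-q_{\mu_0}\|_{L^1}\le\sqrt{2K}+C\epsilon^{-1}\big(\|w\|+\max_i|u_i|\big)\le\epsilon^{p_0}.\tag{9}$$
Lemma 7 thus applies on the whole ball $\|u\|\le\epsilon^{p_1}$. Let $\Gamma=\Gamma(y,w)$ be the left side of (8). Then $\Gamma\le C\epsilon^{p_1+1/2}$ on $\Omega$, and
$$F(y,w,u)\le F(y,w,0)+\Gamma\|u\|-\tfrac\lambda4\|u\|^2.$$
Hence $F(y,w,\cdot)$ has a unique maximizer $u(y,w)$ in the ball, and $\|u(y,w)\|\le4\Gamma/\lambda<\epsilon^{p_1}$. The maximum $\Phi(y,w)$ satisfies
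$$F(y,w,0)\le\Phi(y,w)\le F(y,w,0)+\Gamma^2/\lambda.\tag{10}$$
By the implicit function theorem, applied at fixed $\epsilon$ and $n$, the functions $u(y,w)$ and $\Phi$ are continuous on $\Omega$ and smooth in its interior.

*Step 3: minimization in $(y,w)$.* The point $(y^0,0)$ of Lemma 6 belongs to $\Omega$. Lemma 5 and (10) give
$$\Phi(y^0,0)=\mathcal F_\epsilon(\mu_0)+O(\epsilon^\infty).$$
On the other hand, (7) and (10) show that everywhere on $\Omega$,
$$\Phi(y,w)\ge\mathcal F_\epsilon(\mu_0)+c\,(K(y,w)+\|w\|^2)-O(\epsilon^\infty).$$
A minimizer $(y^*,w^*)$ of $\Phi$ on $\Omega$ therefore satisfies $K(y^*,w^*)+\|w^*\|^2=O(\epsilon^\infty)$. In particular, it is an interior point. Both $\partial_uF$ and the derivative of $\Phi$ vanish there, so $x=x(y^*,w^*,u(y^*,w^*))$ is a critical point of $F$.

*Step 4: properties of the critical point.* Part 1 follows from (9) and $f-\mathrm{id}=O(\epsilon^2)$. Part 2 follows from $F(x)=\mathcal F_\epsilon(\mu_0)+O(\epsilon^\infty)$ and Lemma 5.

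For part 3, trivialize the bundle near $y^*$. The $u$-block of the Hessian of $F$ is negative definite. Its Schur complement is the Hessian of $\Phi$ at an interior minimum, which is positive semidefinite. The number of negative eigenvalues is thus $\dim\mathcal N_{y^*}$. At a critical point, this number does not depend on the coordinates. ∎

Nondegeneracy can always be arranged by an arbitrarily small change of the target.

**Corollary 8.** *Let $\Sigma$ be any $V$-minimal submanifold. For all sufficiently small $\delta>0$, the conclusion of Theorem 4 holds for the target proportional to $e^{-V-\delta\chi\eta}$.*

*Proof.* On $\Sigma$ we have $\eta=0$, $\nabla\eta=0$ and $\nabla^2\eta=P^\perp$. The perturbation preserves minimality and $\sigma$, and replaces $\mathcal L$ by $\mathcal L-\delta$. The spectrum of $\mathcal L$ is discrete. ∎

**Examples.** For the standard Gaussian target, minimality reads $H=-P^\perp z$, which is the self-shrinker equation. Up to a constant factor, $\mathcal A$ is then the entropy of Colding and Minicozzi (2012).

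* On the sphere of radius $\sqrt{d-1}$, the eigenvalues of $\mathcal L=-\Delta-2$ are $-2,\,-1,\,\frac2{d-1},\dots$ The sphere is nondegenerate, with index $d+1$. Theorem 4 gives hollow stationary mixtures of Morse index $n-d-1$.
* Corollary 8 applies to the shrinking torus of Angenent (1992). There are thus strongly log-concave targets on $\mathbb R^3$, arbitrarily close to the Gaussian, with stationary mixtures shaped like a doughnut.
* Any $\Sigma$ is $V$-minimal if $V(z)=\text{const}-\langle H(\pi z),z-\pi z\rangle$ near $\Sigma$. By Corollary 8, every knot and every closed connected embedded surface occurs for some smooth target.

## 5. Related work

*VI with Gaussian mixtures.* The particle dynamics originate in Lambert et al. (2022). The closest work is Huix et al. (2024), whose objective and algorithm we study. Petit-Talamon et al. (2025) also optimize isotropic variances, and Wang et al. (2026) study global optimality for Wasserstein–Fisher–Rao descent. Mollified entropies also underlie blob methods for diffusion (Carrillo et al., 2019; Craig and Murphy, 2026). We know of no earlier construction of stationary mixtures near general submanifolds.

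*Gaussian smoothing of singular measures.* The leading singularity $c_\epsilon$ reflects the information dimension, and $\mathbb E\operatorname{tr}A$ is the quantity defining the MMSE dimension of Wu and Verdú (2011). Brosse and Dalalyan (2026) expand the smoothed density and its score near manifolds, including at boundaries and corners. Our Laplace expansion is of the same classical type, and we claim no novelty for that technique. Formula (3) is related to the Hessian formulas of Payaró and Palomar (2009).

*Approximations of minimal submanifolds.* Theorem 4 is an analogue of the theorem of Pacard and Ritoré (2003) for the Allen–Cahn equation, and of its variational counterpart by De Philippis and Pigati (2024). Formula (4) parallels the diffuse Willmore energy studied by Röger and Schätzle (2006). In those works the energy approximates area. Here it approximates minus the logarithm of area, which reverses the index, and the unknown is a finite set of points.

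We borrow several general ideas. The max–min argument is a saddle-point reduction in the sense of Amann (1979). Matrix-valued limits as in (6) appear in Ambrosio and Soner (1997). The compactness step of Lemma 7 is in the spirit of Bourgain et al. (2001).

## 6. Conclusion

For small variance, the landscape of mixture VI contains a critical point for each nondegenerate minimal submanifold of the target. Its position, value and index can be read from the geometry of that submanifold. These points are saddles of large index, so our results describe the landscape and do not assert that a generic run converges to them.

We have not treated singular or noncompact submanifolds, or degenerate ones without perturbing the target. The limits for which the inequality of Theorem 3 is strict also remain to be classified.

## Impact statement

This work is theoretical. It shows that a vanishing gradient, even with many distinct particles, does not certify the accuracy of a variational mixture.

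---

Appendix A establishes the variation formulas and the Laplace expansion. Appendix B constructs and discretizes the approximate solution. Appendix C proves the concavity estimate.

## A. Variations and expansions

### A.1 Proof of Lemma 1

Write $q=q_{\mu_0}$. Differentiating Bayes' formula gives the expressions for $A$ and $G$. At $t=0$,
$$\partial_tq_{\mu_t}=-\operatorname{div}(q\bar u),\qquad\partial_t^2q_{\mu_t}=\sum_{i,j}\partial_i\partial_j\big(q\,(\bar u_i\bar u_j+\epsilon^2B_{ij})\big).$$
Boundedness of $(X,U)$ and Gaussian decay justify the integrations by parts below.

The first derivative of $\int q_{\mu_t}\log q_{\mu_t}$ is $\int\langle\bar u,\nabla q\rangle$. This equals both $\mathbb E\langle U,\nabla\log q(Y)\rangle$ and $-\mathbb E\operatorname{tr}G$. The second derivative is
$$\int\frac{\operatorname{div}(q\bar u)^2}{q}+\int\big[\nabla^2\log q(\bar u,\bar u)+\operatorname{tr}((A-I)B)\big]q.$$
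After two integrations by parts, the first integral becomes $\int[\operatorname{tr}(G^2)-\nabla^2\log q(\bar u,\bar u)]q$. Adding the derivatives of $\mathbb EV_\epsilon(X+tU)$ proves (2) and (3). ∎

### A.2 Laplace expansion

Call a family of smooth functions $g_\epsilon$ *regular* if there are smooth functions $g^{(0)},g^{(1)},\dots$ such that, for every $j$,
$$g_\epsilon=\sum_{i<j}\epsilon^{2i}g^{(i)}+O(\epsilon^{2j})$$
in every $C^l$ norm. We call $g^{(0)}$ the leading term.

**Lemma 9.** *Let $\mu$ have a smooth positive density on $\Sigma$. Let $f_\tau:\Sigma\to\mathbb R^d$ depend smoothly on a finite-dimensional parameter $\tau$, with $f_0=\mathrm{id}$. Write $\Sigma_\tau=f_\tau(\Sigma)$ and $(f_\tau)_\#\mu=\rho_\tau\mathcal H^m|_{\Sigma_\tau}$. Let $\eta_\tau$ and $H_\tau$ be the analogues of $\eta$ and $H$ for $\Sigma_\tau$. For small $\tau$, on a fixed neighborhood of $\Sigma$,*
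$$\log q_{(f_\tau)_\#\mu}=-\tfrac{d-m}2\log(2\pi\epsilon^2)-\frac{\eta_\tau}{\epsilon^2}+a_\epsilon,\qquad\phi_{(f_\tau)_\#\mu}=c_\epsilon-\frac{\eta_\tau}{\epsilon^2}+b_\epsilon,$$
*where $a_\epsilon$ and $b_\epsilon$ are regular as functions of $(\tau,z)$. On $\Sigma_\tau$,*
$$a^{(0)}=\log\rho_\tau,\qquad b^{(0)}=\log\rho_\tau+V,\qquad\nabla b^{(0)}=\nabla^{\Sigma_\tau}\log\rho_\tau+H_\tau+\nabla V.$$

*Proof.* In this proof, $\pi$ and $S$ refer to $\Sigma_\tau$, and $\xi=z-\pi z$. For $z$ in a small tube, the function $\frac12|z-\cdot|^2$ has a unique minimum on $\Sigma_\tau$. The minimum value is $\eta_\tau(z)$, and the Hessian there is $I-S_\xi\succ0$.

By the Morse lemma with parameters, locally in $(\tau,z)$,
$$e^{\eta_\tau(z)/\epsilon^2}q_{(f_\tau)_\#\mu}(z)=(2\pi\epsilon^2)^{-d/2}\int_{\mathbb R^m}e^{-|s|^2/2\epsilon^2}\alpha(\tau,z,s)\,ds+O(\epsilon^\infty),$$
where $\alpha$ is smooth and compactly supported in $s$, and the error bound holds for all derivatives. Expand $\alpha$ in $s$. Odd terms integrate to zero, so $a_\epsilon$ is regular, with
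$$a^{(0)}=\log\rho_\tau\circ\pi-\tfrac12\log\det(I-S_\xi).$$

Next we convolve with $k_\epsilon$. Globally, $V$, $\log q_{(f_\tau)_\#\mu}$ and each $\tau$-derivative of the latter are bounded by polynomials in $|z|$ and $1/\epsilon$. Their parts outside the tube therefore contribute $O(\epsilon^\infty)$ on a smaller tube, with all derivatives. Inside the tube, we use a cutoff and the expansion
$$k_\epsilon\star g\sim\sum_i\frac{(\epsilon^2\Delta/2)^ig}{i!}.$$
This shows that $b_\epsilon$ is regular, with $b^{(0)}=a^{(0)}+V-\frac12\Delta\eta_\tau+\frac{d-m}2$.

Finally, $\nabla\eta_\tau=z-\pi z$ gives $\Delta\eta_\tau=d-\operatorname{tr}(I-S_\xi)^{-1}$, where the trace is taken on the tangent space. Hence
$$b^{(0)}=\log\rho_\tau\circ\pi+V+\langle H_\tau,\xi\rangle+O(|\xi|^2),$$
which proves the remaining claims. ∎

Both $\eta_\tau$ and $\nabla\eta_\tau$ vanish on $\Sigma_\tau$. Consequently, with $\phi=\phi_{(f_\tau)_\#\mu}$, the functions $\phi\circ f_\tau-c_\epsilon$ and $\nabla\phi\circ f_\tau$ are regular on the product of the parameter set and $\Sigma$.

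### A.3 Proof of Proposition 2

The first two formulas follow from Lemma 9 and the identity $\mathcal F_\epsilon(\mu)=\int\phi_\mu\,d\mu$. For (5), take $f_t=\mathrm{id}+tu$, and let $j_t$ be its Jacobian determinant along $\Sigma$. The function $t\mapsto\mathcal F_\epsilon((f_t)_\#\mu)-c_\epsilon$ is regular, with leading term
$$\int(\log\rho-\log j_t+V\circ f_t)\,d\mu.$$
On the tangent space, $j_t^2=\det\big((Jf_t)^\top Jf_t\big)$. Differentiating twice gives
$$\partial_t^2\log j_t\big|_{t=0}=|P^\perp JuP|^2-\operatorname{tr}\big((PJuP)^2\big),$$
and (5) follows. ∎

## B. Construction of the approximate solution

### B.1 Proof of Lemma 5

*Step 1: solving the stationarity equation to all orders.* For an embedding $h$ near the inclusion, put $\phi=\phi_{h_\#\sigma}$ and define
$$\mathcal R_\epsilon(h)=\Big(\phi\circ h-\int\phi\circ h\,d\sigma,\ \ P^\perp(\nabla\phi\circ h)\Big),$$
where $P^\perp$ belongs to the fixed submanifold $\Sigma$. By Lemma 9, $\mathcal R_\epsilon$ is regular along every smooth finite-dimensional family of embeddings. Its leading term $\mathcal R^{(0)}$ vanishes at the inclusion, since $\Sigma$ is $V$-minimal and $\sigma$ has density proportional to $e^{-V}$.

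Along $h=\mathrm{id}+tv$, the derivative of $(\log\rho_t+V)\circ h$ at $t=0$ is
$$-\operatorname{div}_\Sigma v+\langle\nabla V,v\rangle=-\operatorname{div}_\sigma(Pv),\tag{11}$$
again by minimality. The derivative of $\nabla^{\Sigma_t}(\log\rho_t+V)\circ h$ is the gradient of (11), which is tangent to $\Sigma$. Therefore
$$d\mathcal R^{(0)}[v]=\big(-\operatorname{div}_\sigma(Pv),\ -\mathcal L(P^\perp v)\big).$$
Since $\Sigma$ is connected and $\mathcal L$ is invertible, this operator maps onto all pairs consisting of a smooth mean-zero function and a smooth normal field.

Suppose that $h=\mathrm{id}+\sum_{1\le i<j}\epsilon^{2i}v_i$ satisfies $\mathcal R_\epsilon(h)=O(\epsilon^{2j})$ in every $C^l$ norm. This is true for $j=1$. Regularity and Taylor's formula in the coefficients of the $v_i$ give
$$\mathcal R_\epsilon(h)=\epsilon^{2j}r_j+O(\epsilon^{2j+2})$$
for some smooth $r_j$. Choose $v_j$ with $d\mathcal R^{(0)}[v_j]=-r_j$. Then $\mathcal R_\epsilon(h+\epsilon^{2j}v_j)=O(\epsilon^{2j+2})$, which continues the induction.

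By Borel's lemma, there is a smooth family $f_\tau$ with Taylor series $\mathrm{id}+\sum_j\tau^jv_j$. Set $f=f_{\epsilon^2}$. For each $j$, write $f_\tau=h_\tau+\tau^je_\tau$, where $h_\tau$ is the Taylor polynomial of degree $j-1$ and $e_\tau$ is smooth. Regularity along the two-parameter family $h_\tau+se_\tau$ gives $\mathcal R_\epsilon(f)=O(\epsilon^{2j})$. Thus $\mathcal R_\epsilon(f)=O(\epsilon^\infty)$ in every $C^l$ norm.

The first component of $\mathcal R_\epsilon(f)$ controls $\nabla\phi_{\mu_0}\circ f$ in the directions tangent to $f(\Sigma)$. The second controls it in the uniformly transverse directions $N\Sigma$. Hence $\nabla\phi_{\mu_0}\circ f=O(\epsilon^\infty)$. The value of $\mathcal F_\epsilon(\mu_0)$ follows from Lemma 9.

*Step 2: dependence on $w$.* Apply Lemma 9 to the family $f_\tau+w$, and write $g_w=\phi_{\mu_w}\circ(f+w)$. Expression (11) vanishes for normal fields. For $\|w\|\le\epsilon^2$, Taylor's formula therefore gives
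$$\Big\|g_w-\int g_w\,d\sigma\Big\|_{C^l}\le C_l\epsilon^2\|w\|+O(\epsilon^\infty),\qquad\sup_\Sigma|\nabla\phi_{\mu_w}\circ(f+w)|\le C\|w\|+O(\epsilon^\infty).\tag{12}$$
By (2), the gradient of $w\mapsto\mathcal F_\epsilon(\mu_w)$ at zero is $O(\epsilon^\infty)$. By regularity and (5), its Hessian on this ball is $-Q+O(\epsilon^2)$, which is positive definite on $\mathcal W$. Thus
$$\mathcal F_\epsilon(\mu_w)\ge\mathcal F_\epsilon(\mu_0)+c\|w\|^2-O(\epsilon^\infty).\tag{13}$$

*Step 3: the energy bound.* We claim that, for every smooth $g$ on $\Sigma$ and every $j\geq1$,
$$\Big|\int g\,d(\nu_y-\sigma)\Big|\le C_j\|g\|_{C^{2j}}\big(\sqrt K+\epsilon^{2j}\big).\tag{14}$$
Extend $g\circ(f+w)^{-1}$ to a function $\tilde g\in C_c^\infty(\mathbb R^d)$ with comparable $C^{2j}$ norm, and put
$$\beta=\sum_{i<j}\frac{(-\epsilon^2\Delta/2)^i\tilde g}{i!}.$$
Taylor's formula for the heat semigroup gives $\|k_\epsilon\star\beta-\tilde g\|_\infty\le C_j\epsilon^{2j}\|g\|_{C^{2j}}$. Moreover,
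$$\int k_\epsilon\star\beta\,d(\nu-\mu_w)=\int\beta\,(q_\nu-q_{\mu_w}),$$
which is at most $\|\beta\|_\infty\sqrt{2K}$ in absolute value by Pinsker's inequality. This proves (14).

Combining (1), (12) and (14),
$$\mathcal F_\epsilon(\nu)=\mathcal F_\epsilon(\mu_w)+K+O\big(\epsilon^2\|w\|\sqrt K\big)+O(\epsilon^\infty).$$
Together with (13), this proves (7). It also proves the assertion for $w=0$.

*Step 4: the gradient bound.* Let $r=\log(q_\nu/q_{\mu_w})$. Both mixing measures are supported in a fixed ball, so
$$|r(z)|\le C\epsilon^{-2}(1+|z|).\tag{15}$$
Also, $\int|r|\,q_\nu\le K+\|q_\nu-q_{\mu_w}\|_{L^1}\le C\sqrt K$. By Cauchy–Schwarz,
$$\int r^2q_\nu\le\Big(\int|r|\,q_\nu\int|r|^3q_\nu\Big)^{1/2}\le C\epsilon^{-3}K^{1/4}.$$
Since $\nabla\phi_\nu(z)-\nabla\phi_{\mu_w}(z)=\epsilon^{-1}\mathbb E[Z\,r(z+\epsilon Z)]$, we obtain
$$\|\nabla\phi_\nu-\nabla\phi_{\mu_w}\|_{L^2(\nu)}^2\le C\epsilon^{-5}K^{1/4}.$$
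The second bound in (12) now gives (8). ∎

### B.2 Proof of Lemma 6

We use the following theorem of Gariboldi and Gigante (2021). On a compact, connected, oriented Riemannian $m$-manifold without boundary, there is a constant $C_0$ with the following property. For every $n\ge C_0\Lambda^m$, some $n$ points with equal weights integrate exactly, against normalized volume, all Laplace eigenfunctions with eigenvalue at most $\Lambda^2$.

Multiply the metric of $\Sigma$ by $e^{-2V/m}$, so that its normalized volume is $\sigma$. If $\Sigma$ is not orientable, apply the theorem on its orientation cover and project the points. Take
$$\Lambda=(n/C_0)^{1/m}\ge c\,\epsilon^{-1-\theta/m},$$
and let $y^0$ be the resulting points.

Let $\Pi_\Lambda$ be the corresponding spectral projection. For $j>m$, Sobolev embedding gives
$$\Big|\int g\,d(\nu_{y^0}-\sigma)\Big|\le\|g-\Pi_\Lambda g\|_\infty\le C\|g-\Pi_\Lambda g\|_{H^m}\le C_j\Lambda^{m-j}\|g\|_{H^j}.$$
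For $g=k_\epsilon(z-f(\cdot))$, the right side is at most $C_j\epsilon^{-d-m}(\epsilon\Lambda)^{m-j}$, uniformly in $z$. Since $j$ is arbitrary,
$$\|q_{\nu_{y^0,0}}-q_{\mu_0}\|_\infty=O(\epsilon^\infty).$$
Bounding the KL by its symmetrization and using (15),
$$K(y^0,0)\le C\epsilon^{-2}\int|q_{\nu_{y^0,0}}-q_{\mu_0}|\,(1+|z|)\,dz.$$
The integral is $O(\epsilon^\infty)$ on a fixed large ball by the uniform bound, and outside that ball by Gaussian decay. ∎

## C. Proof of Lemma 7

Consider any sequence of admissible $(\epsilon,n,x,y,u)$ with $\epsilon\to0$ and $\|u\|=1$. It suffices to prove that
$$\liminf\big(-\nabla^2F(x)(u,u)\big)\ge\lambda.$$
Let $\iota$ be uniform on $\{1,\dots,n\}$, and apply Lemma 1 to $(X,U)=(x_\iota,u_\iota)$. Then $|X-y_\iota|=O(\epsilon^2)$, and $Z$ is independent of $\iota$. Write $q=q_{\nu_x}$ and $q_0=q_{\mu_0}$.

*Step 1: the posterior near $\Sigma$.* Let $R^2=12\log(1/\epsilon)$ and $T=\{z:\operatorname{dist}(z,\Sigma)\le\epsilon R\}$. We write $\mathbb E_T$ for the expectation restricted to the event $\{Y\in T\}$.

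For small $\epsilon$, we have $\mathbb P(Y\notin T\,|\,\iota)\le\epsilon^5$. Conditional Cauchy–Schwarz gives
$$GG^\top\preceq\|A\|_{\rm op}B,\qquad|G\xi|^2\le\langle\xi,A\xi\rangle\operatorname{tr}B\quad(\xi\in\mathbb R^d).\tag{16}$$
Since $X$ is bounded, the last two terms inside (3) are at most $C\epsilon^{-4}\mathbb E[|U|^2|Y]$ in absolute value. Their contribution from $\{Y\notin T\}$ is thus $O(\epsilon)$.

The Fourier transform of $z\mapsto\epsilon^d(q-q_0)(\epsilon z)$ is bounded at frequency $\xi$ by
$$\min\big(\epsilon^{p_0},2e^{-|\xi|^2/2}\big)\le\sqrt2\,\epsilon^{p_0/2}e^{-|\xi|^2/4}.$$
Fourier inversion gives $\|\epsilon^j\nabla^j(q-q_0)\|_\infty\le C\epsilon^{10}$ for $j\le2$. On $T$, Lemma 9 gives
$$q_0\ge c\epsilon^6,\qquad\epsilon|\nabla\log q_0|=O(R),\qquad\epsilon^2\nabla^2\log q_0=-P^\perp\circ\pi+O(\epsilon R).$$
Hence, uniformly on $T$,
$$q/q_0=1+o(1),\qquad A=P+o(1),\tag{17}$$
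where from now on $P$ is evaluated at $\pi Y$.

*Step 2: a lower bound by a Dirichlet energy.* Let $D=\mathbb E_T\operatorname{tr}B$. By (16) and (17), on $T$,
$$|G|^2\le(1+o(1))\operatorname{tr}B,\qquad|GP^\perp|^2=o(1)\operatorname{tr}B.$$
It follows that
$$\operatorname{tr}(G^2)\le|PGP|^2+o(1)\operatorname{tr}B\le\operatorname{tr}(PB)+o(1)\operatorname{tr}B.$$
Therefore
$$\operatorname{tr}((I-A)B)-\operatorname{tr}(G^2)\ge(1-o(1))\operatorname{tr}B-2\operatorname{tr}(PB).$$

The vector $U$ is normal to $\Sigma$ at $y_\iota$. Expanding $z\mapsto P(\pi z)$ around $y_\iota$ and using the Weingarten formula, we find on $\{Y\in T\}$ that
$$PU=\epsilon\,S_U\big(P(y_\iota)Z\big)+O\big(\epsilon^2(1+|Z|^2)|U|\big),$$
where $S_U$ is taken at $y_\iota$. By independence of $Z$ and $\iota$,
$$\mathbb E_T\operatorname{tr}(PB)\le\epsilon^{-2}\mathbb E_T|PU|^2\le\mathbb E|S_U|^2+O(\epsilon).\tag{18}$$
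Substituting into (3) yields
$$-\nabla^2F(x)(u,u)\ge(1-o(1))D-\mathbb E\big[2|S_U|^2+\nabla^2V(y_\iota)(U,U)\big]-o(1).\tag{19}$$
The expectation on the right is bounded. It therefore suffices to consider subsequences along which $D$ is bounded.

*Step 3: compactness.* Parametrize $T$ by $z=a+\epsilon\zeta$, with $a\in\Sigma$, $\zeta\in N_a\Sigma$ and $|\zeta|\le R$. Let $\gamma_a$ be the standard Gaussian on $N_a\Sigma$, conditioned on $|\zeta|\le R$. By Lemma 9 and (17), the law of $Y$ restricted to $T$ is
$$(1+o(1))\,\sigma(da)\,\gamma_a(d\zeta),$$
uniformly. Define a vector field on $\Sigma$ by
$$\hat u(a)=\int\bar u(a+\epsilon\zeta)\,\gamma_a(d\zeta).$$
In a local orthonormal normal frame, the map $a\mapsto a+\epsilon\zeta$ has a differential of operator norm $1+O(\epsilon R)$. Since $J\bar u=G$, Jensen's inequality gives
$$\|\hat u\|_{L^2(\sigma)}\le1+o(1),\qquad\int|\nabla^\Sigma\hat u|^2d\sigma\le(1+o(1))\,\mathbb E_T|G|^2\le(1+o(1))D.\tag{20}$$

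The measure $\gamma_a$ is $1$-strongly log-concave, so its Poincaré constant is at most one. Thus $\mathbb E_T|\bar u(Y)-\hat u(\pi Y)|^2\le C\epsilon^2D$. Also, $\mathbb E_T|U-\bar u(Y)|^2=\epsilon^2D$ by the definition of $B$.

By Rellich's theorem, a subsequence of $\hat u$ converges to some $u_*$, strongly in $L^2(\sigma)$ and weakly in $H^1$. The preceding bounds then give
$$\mathbb E_T|U-u_*(\pi Y)|^2\longrightarrow0.\tag{21}$$

*Step 4: identification of the limit.* We have $\mathbb E_T|U|^2\to1$, and $|\pi Y-y_\iota|=O(\epsilon(1+|Z|))$ on $\{Y\in T\}$. By (21), expectations of linear or quadratic expressions in $U$, with smooth coefficients evaluated at $y_\iota$, converge to the corresponding integrals of $u_*$ against $\sigma$.

In particular, $\|u_*\|_{L^2(\sigma)}=1$, and $u_*$ is orthogonal to $\mathcal W$ because $u\in\mathcal N_y$. By (18), $u_*$ is a normal field, so
$$|\nabla^\Sigma u_*|^2=|\nabla^\perp u_*|^2+|S_{u_*}|^2.$$
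Combining (19), (20) and weak lower semicontinuity, we obtain
$$\liminf\big(-\nabla^2F(x)(u,u)\big)\ge\int\big(|\nabla^\perp u_*|^2-|S_{u_*}|^2-\nabla^2V(u_*,u_*)\big)\,d\sigma=Q(u_*).$$
Finally, $Q(u_*)\ge\lambda$, since $u_*$ has unit norm, is orthogonal to $\mathcal W$, and $\ker\mathcal L=\{0\}$. ∎
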